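# Collapse and Repair of Penalized Likelihood for Heterogeneous Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the global maximizer of the penalized likelihood of a mixture of Gaussian graphical models estimates that mixture. For the SCAN criterion of Hao, Sun, Liu and Cheng, it often does not. Suppose the clusters share a graph with $s\le p$ edges on $p$ variables. At the usual order of the tuning parameter, the global maximizer can put almost all observations in one cluster, even when the Bayes rule classifies every observation correctly and an accurate local maximizer exists. No tuning gives consistency below a sample size of order $s^2\log(ep/s)$, and this order is sharp. For a chain graph it is $p^2$, the dimension of the saturated model. The same threshold holds for every symmetric group norm except the maximum norm. With the maximum norm, every global maximizer has error $O(\sqrt{(p+s)\log n/n})$ at any fixed positive separation between the clusters.

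# 1 Introduction

Mixtures of sparse Gaussian graphical models are used to discover subpopulations together with their dependence networks. The standard estimator maximizes the mixture log-likelihood minus a convex penalty on the precision matrices. Zhou et al. (2009) used a graphical lasso penalty for each cluster. The SCAN method of Hao et al. (2018) adds the group penalty of Danaher et al. (2014), because networks of related subpopulations, such as cancer subtypes, tend to have most of their edges in common.

The criterion is not concave. Hao et al. therefore analyze the iterates of an Expectation Conditional Maximization (ECM) algorithm started near the truth. For a fixed number of clusters, $p$ variables and $s$ edges, they state the rate $\sqrt{(p+s)\log p/n}$. This leaves a basic question. *Is the solution near the truth the one that the criterion prefers?* The answer matters whenever several starts are compared by their penalized likelihood.

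We make two contributions. The first is a negative answer with a sharp threshold. Let $s\le p$ and $n\gg p\log n$, and let the clusters share their network up to bounded perturbations. Then the global SCAN maximizer is

$$
\begin{cases}\text{inconsistent for all tuning parameters}&\text{if } n\le c\,s^2\log(ep/s),\\ \text{consistent for suitable tuning parameters}&\text{if } n\gg s^2\log(ep/s).\end{cases}\tag{1.1}
$$

At the usual order of the tuning parameter, the failure is a collapse to a single cluster. The reason is that a shared edge costs more when it appears in several components than when it appears in one. Merging the clusters saves a penalty of order $\lambda s$, where $\lambda$ is the penalty level, and it loses only a bounded amount of average log-likelihood. Preventing the merge requires $\lambda\lesssim1/s$, which is too small to suppress false edges.

The second contribution is a repair. Among penalties that apply a symmetric norm to the values of each edge across clusters, exactly one escapes (1.1), namely the maximum norm. Every global maximizer of the resulting criterion has error

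$$
O_P\Big(\sqrt{(p+s)\log n/n}\Big).\tag{1.2}
$$

The clusters need only be a fixed positive distance apart, and the precision matrix update of ECM remains convex.

One related line of work studies EM from a good initial value (Balakrishnan et al., 2017; Hao et al., 2018; Cai et al., 2019). It does not compare the limit with distant competitors. Another line studies global optima. Lotsi and Wit (2013) consider consistency of lasso-penalized graphical mixtures. For mixtures of regressions, Städler et al. (2010) prove a sparsity oracle inequality under an identifiability condition, and Meynet (2013) and Devijver (2014) prove $\ell_1$-oracle inequalities. In a well-conditioned regression with bounded signal, an $s$-sparse coefficient vector has $\ell_1$ norm $O(\sqrt s)$. A well-conditioned precision matrix can have off-diagonal $\ell_1$ norm of order $s$, and this difference produces (1.1). We know of no earlier lower bound like (1.1), and of no bound like (1.2) for the global optimum of a graphical mixture with a convex penalty.

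The closest empirical work is Hill and Mukherjee (2013), who keep the best of 25 starts for a lasso-penalized graphical mixture. With two equal clusters, $p=100$, $n=400$ and BIC tuning, their Table 2 reports averages $\lambda=0.20$ and $\lambda/\hat\pi_2=15.48$. The smaller fitted weight is thus near $0.013$ rather than $0.5$. Their design is not covered by our conditions, but it displays the behavior that we prove. The maximum norm penalty itself is due to Honorio and Samaras (2010), for graphical models with known labels.

For a matrix, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral and entrywise maximum norms, and $\|\cdot\|_1$ is the sum of the absolute *off-diagonal* entries. We write $\mathbb P_n$ for the sample average and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the number of clusters and on the constants in the assumptions, but never on $n,p,s$.

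Section 2 defines the criteria and gives a deterministic merging inequality. Section 3 states the statistical results, and Section 4 discusses their scope. Appendix A proves the main results, and Appendix B proves the lemmas.

# 2 Methodology

## 2.1 Heterogeneous Graphical Models

Let $\varphi_\theta$ be the Gaussian density with parameter $\theta=(\mu,\Omega)$ and covariance $\Sigma=\Omega^{-1}$. Put $\|\theta-\theta'\|^2=\|\mu-\mu'\|_2^2+\|\Omega-\Omega'\|_F^2$ and $\mathrm{KL}(\theta,\theta')=\int\varphi_\theta\log(\varphi_\theta/\varphi_{\theta'})$. The unrestricted mixture likelihood is unbounded, so components are taken from

$$
\mathcal T=\{\theta:\ \|\mu\|_\infty\le\beta_0,\ \beta_1I\preceq\Omega\preceq\beta_2I\},\qquad 0<\beta_1<1<\beta_2 .
$$

Let $\Xi$ be the compact set of all $\Theta=(\pi_k,\theta_k)_{k\le K}$ with $\pi$ a probability vector and $\theta_k\in\mathcal T$. Write $f_\Theta=\sum_k\pi_k\varphi_{\theta_k}$.

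The observations $x_1,\dots,x_n$ are i.i.d. from $f^*=f_{\Theta^*}$, where $\Theta^*\in\Xi$ and $\min_k\pi_k^*\ge\pi_0>0$. Let $E$ be the set of ordered pairs $u\ne v$ with $\omega^*_{kuv}\neq0$ for some $k$, and let $|E|=2s$. The loss is

$$
d(\Theta,\Theta^*)=\min_{\sigma}\sum_{k}\big(|\pi_{\sigma(k)}-\pi_k^*|+\|\theta_{\sigma(k)}-\theta_k^*\|\big),
$$

with the minimum taken over permutations.

A *symmetric group norm* is a norm $N$ on $\mathbb R^K$ that is invariant under permutations and sign changes of the coordinates and has $N(1,0,\dots,0)=1$. We study the maximizers over $\Xi$ of

$$
F(\Theta)=\mathbb P_n\log f_\Theta-\lambda_1\sum_k\|\mu_k\|_1-\lambda\sum_{u\ne v}N(\omega_{1uv},\dots,\omega_{Kuv}).\tag{2.1}
$$

SCAN is the case $\lambda N=\lambda_2\|\cdot\|_1+\lambda_3\|\cdot\|_2$, with $\lambda=\lambda_2+\lambda_3$. It satisfies $N\ge\|\cdot\|_2$.

With $\mathbf 1=(1,\dots,1)$, every symmetric group norm obeys

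$$
\|a\|_\infty\le N(a)\le\min\{\|a\|_1,\ N(\mathbf 1)\|a\|_\infty\}.
$$

Hence $N(\mathbf 1)>1$ unless $N$ is the maximum norm.

## 2.2 Merging an ECM Solution

Given $\hat\Theta$, define

$$
L_k=\hat\pi_k\varphi_{\hat\theta_k}/f_{\hat\Theta},\qquad r_k=\mathbb P_n[L_k(x)(x-\hat\mu_k)],\qquad S=\mathbb P_n[xx^\top].
$$

For $\theta^\circ=(0,\Omega^\circ)\in\mathcal T$, let $\Theta^\circ$ give weight one to $\theta^\circ$ and set every other component to $(0,I)$. The next lemma compares a stationary point with this one-cluster model. It holds for every data set.

**Lemma 2.1** (*Merging Inequality*). Let $\hat\Theta$ be a stationary point of $F$ with positive weights and all components in the interior of $\mathcal T$. If the off-diagonal support of $\Omega^\circ$ lies in $E$, then

$$
F(\Theta^\circ)-F(\hat\Theta)\ge\underbrace{\lambda\Big\{(N(\mathbf 1)-1)\|\Omega^\circ\|_1-\sqrt{8s}\sum_k\|\hat\Omega_k-\Omega^\circ\|_F\Big\}}_{\text{gain from shared edges}}-\underbrace{\sum_k\big\{\hat\pi_k\mathrm{KL}(\hat\theta_k,\theta^\circ)+r_k^\top\Omega^\circ\hat\mu_k\big\}}_{\text{cost of merging}}.\tag{2.2}
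$$

Moreover, there are matrices $Z_k$ with $\|Z_k\|_{\max}\le1$ such that

$$
S+2\lambda\sum_kZ_k=\sum_k\big\{\hat\pi_k(\hat\Sigma_k+\hat\mu_k\hat\mu_k^\top)+r_k\hat\mu_k^\top+\hat\mu_kr_k^\top\big\}.\tag{2.3}
$$

At an accurate global maximizer, (2.2) bounds $\lambda$ from above. Identity (2.3) bounds it from below, because $2\lambda\sum_kZ_k$ must absorb the sampling noise in $S$.

# 3 Statistical Guarantee

Throughout, $n,p\ge2$ and

$$
n\ge C_0(p+1/\pi_0)\log n,\tag{3.1}
$$

where $C_0$ is a large constant depending only on $\beta_0,\beta_1,\beta_2$. A sample size of order at least $p$ is necessary for accuracy in $d$, since the diagonal entries are unknown.

## 3.1 Population-Based Analysis

**Condition 3.1** (*Distinct Clusters*). For some constant $\Delta>0$, $\|\theta_k^*-\theta_l^*\|\ge\Delta$ whenever $k\ne l$.

**Lemma 3.2** (*Inverse Bound*). Under Condition 3.1, every $\Theta\in\Xi$ satisfies

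$$
\min\{1,d(\Theta,\Theta^*)\}\le C\,h(f_\Theta,f^*).
$$

The constant does not depend on $p$. Linear bounds in fixed dimension appear in Ho and Nguyen (2016), and dimension-free bounds of Hölder type in Liu and Moitra (2021) and Bakshi et al. (2022). We need linearity and freedom from dimension together, so we include a proof.

## 3.2 Sample-Based Analysis

Fix $q\in[p^{-2},1]$, put $\delta=\sqrt{\log(e/q)/n}$, and define

$$
\Gamma(\Theta)=\frac{K(p\log n+qp^2)}{n}+\sum_k\sum_{u\ne v}\min\Big\{\delta|\omega_{kuv}|,\frac{\log n}{n}\Big\},\qquad D(\Theta)^2=\sum_l\min_k\|\theta_k-\theta_l^*\|^2 .
$$

Let $n_l$ be the number of observations drawn from cluster $l$.

**Lemma 3.3** (*Global Likelihood Bound*). There are constants $C_1,c_1$, depending only on $\beta_0,\beta_1,\beta_2$, such that the following holds with probability at least $1-4/n$. For all $\Theta\in\Xi$,

$$
\mathbb P_n\log(f_\Theta/f^*)\le-\tfrac12h^2(f_\Theta,f^*)+C_1\Gamma(\Theta),\tag{3.2}
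$$

$$
\mathbb P_n\log(f_\Theta/f^*)\le\log(2K/\pi_0)-c_1\pi_0D(\Theta)^2+C_1\Gamma(\Theta).\tag{3.3}
$$

In addition, for all nonzero $w\in[0,e^p]^K$,

$$
\mathbb P_n\log\frac{\sum_kw_k\varphi_{\theta_k}}{f^*}\le\log\frac1{\pi_0}+2\sum_l\frac{n_l}{n}\log\sum_k\sqrt{w_k+1/n}\;e^{-c_1\|\theta_k-\theta_l^*\|^2}+C_1\Gamma(\Theta).\tag{3.4}
$$

The proof uses the coding and randomized rounding method of Barron and Cover (1991) and Barron et al. (2008). Chatterjee and Barron (2014) applied that method to a single graphical model. We carry it to mixtures through the EM minorization.

## 3.3 Global versus Local Maximizers

Define the usual penalty level and the target rate by

$$
\lambda_0=2C_1K\sqrt{\log n/n},\qquad \rho=K\sqrt{(p+s)\log n/n}.
$$

The negative results concern the situation for which joint estimation is intended.

**Condition 3.4** (*Common Structure*). We have $K\ge2$ and $1\le s\le p$. There is $\theta^\circ=(0,\Omega^\circ)\in\mathcal T$ whose off-diagonal support lies in $E$, such that $\|\Omega^\circ\|_1\ge\omega_0s$ and $\max_k\|\theta_k^*-\theta^\circ\|\le R$. Here $\omega_0>0$ and $R\ge1$.

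**Theorem 3.5** (*Collapse*). Suppose Condition 3.4 holds. There are constants $C_2,C$, not depending on $R$, with the following property. Consider the SCAN criterion with any $\lambda_1\ge0$ and

$$
\max\{\lambda_0,\ C_2R^2/s\}\le\lambda\le s^{-1/2}.
$$

With probability at least $1-C/n$, every global maximizer has a component of weight at least $1-CR^2/s$. The rule $\arg\max_kL_k$ assigns all but $CR^2n/s$ observations to that component.

For example, take a common chain graph with fixed edge strength, $n\asymp p^{3/2}$ and $\lambda=\lambda_0$. Let the means have norms and mutual distances of order $p^{1/8}$. With probability tending to one, the Bayes rule makes no error on the sample, whereas SCAN places a fraction $1-O(p^{-3/4})$ of it in one cluster.

The next theorem shows that other tuning parameters cannot help, even if they are chosen with knowledge of the data and the truth.

**Theorem 3.6** (*Sharp Threshold*). Suppose Condition 3.4 holds with $R$ fixed.

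(a) Fix $\kappa>0$ and $0<\epsilon_0\le\pi_0$, and suppose that $\mathcal T$ contains the ball of radius $\epsilon_0$ around each $\theta_k^*$. There is $c_2>0$ such that, if

$$
n\le c_2\,s^2\log(ep/s),
$$

then the following holds with probability at least $1-C/n$. Simultaneously for all $\lambda_1,\lambda\ge0$ and all $N$ with $N(\mathbf 1)\ge1+\kappa$, every global maximizer satisfies $d(\hat\Theta,\Theta^*)\ge\epsilon_0$.

(b) For any $N$, take $\lambda_1=0$ and $\lambda=C_1K\sqrt{\log(ep^2/s^2)/n}$. With probability at least $1-4/n$, every global maximizer satisfies

$$
h^2(f_{\hat\Theta},f^*)\le C\Big(\sqrt{s^2\log(ep/s)/n}+p\log n/n\Big).
$$

Under Condition 3.1, the same bound holds for $\min\{1,d(\hat\Theta,\Theta^*)^2\}$.

All SCAN penalties have $N(\mathbf 1)\ge\sqrt2$, so this proves (1.1). Far below the threshold, the criterion still has an accurate local maximizer.

**Proposition 3.7.** Suppose Condition 3.1 holds and $\rho\le c$ for a small constant $c$. For any $N$, take $\lambda_1=0$ and $\lambda=\lambda_0$. With probability at least $1-4/n$, $F$ has a local maximizer with $d(\hat\Theta,\Theta^*)\le C\rho$.

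A familiar modification replaces the last term of (2.1) by $\lambda\sum_k\pi_k^\gamma\|\Omega_k\|_1$ (Khalili and Chen, 2007; Städler et al., 2010; Hill and Mukherjee, 2013). Its maximizer meets the same barrier on a different instance.

**Proposition 3.8** (*Weighted Penalties*). Fix $\gamma\in(0,1]$. Take two clusters with equal weights and zero means. Let $\Omega_2^*=I$, and let $\Omega_1^*$ be tridiagonal with diagonal $1$ and off-diagonal $\omega_0>0$, where $\beta_1<1-2\omega_0$ and $1+2\omega_0<\beta_2$. If $n\le cp^2$, then with probability at least $1-C/n$, for all $\lambda_1,\lambda\ge0$, every maximizer of the weighted criterion has $d(\hat\Theta,\Theta^*)\ge c$.

## 3.4 The Maximum Norm Penalty

The remaining case of (2.1) is the penalty $\lambda\sum_{u\ne v}\max_k|\omega_{kuv}|$, under which copying an edge into another cluster is free. The next theorem allows any $s$ and does not use Condition 3.4.

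**Theorem 3.9.** Let $N=\|\cdot\|_\infty$, $\lambda_1=0$ and $\lambda=\lambda_0$. With probability at least $1-4/n$, every global maximizer has the following properties.

(a) With $C$ depending only on $\beta_0,\beta_1,\beta_2$,

$$
h^2(f_{\hat\Theta},f^*)\le C\rho\sqrt{\log(2K/\pi_0)/\pi_0}.
$$

(b) If Condition 3.1 holds and $\rho\le c$ for a small constant $c$, then

$$
d(\hat\Theta,\Theta^*)\le C\sqrt{(p+s)\log n/n}.
$$

Part (a) allows coincident components and a diverging $K$. When $n$ is polynomial in $p$, part (b) gives the rate that Rothman et al. (2008) obtain for a single graph. We leave the means unpenalized because they add no more parameters than the diagonals do.

**Remark 3.10.** A nonconvex repair is also available. Use $C_1\Gamma$ with $q=p^{-2}$ as the entire penalty. Up to an additive constant, this is a truncated lasso (Shen et al., 2012). Comparing the maximizer with $\Theta^*$ in (3.2) gives $h^2(f_{\hat\Theta},f^*)\le2C_1\Gamma(\Theta^*)\le4C_1K(p+s)\log n/n$. The precision matrix update is then no longer a convex program.

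# 4 Discussion

For clusters with a common network, the SCAN criterion prefers an inaccurate solution over a wide range of sample sizes in which it also has an accurate local maximizer. A more thorough search can therefore give a worse estimate. Within the class (2.1), the maximum norm is the only choice for which a better objective value can be trusted at the usual sample size.

We do not give a polynomial-time method for finding the global maximizer in Theorem 3.9. The constant in Lemma 3.2 comes from a compactness argument, so its dependence on $K$ and $\Delta$ is not explicit. Fused penalties are not invariant under sign changes and lie outside our classification.

# APPENDIX

We use two elementary facts about Gaussians whose precision matrices have eigenvalues in $[\beta_1/2,2\beta_2]$. Their constants depend only on $\beta_1,\beta_2$. First, the closed forms of the two divergences give

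$$
c\|\theta-\theta'\|^2\le-\log\int\sqrt{\varphi_\theta\varphi_{\theta'}}\le\mathrm{KL}(\theta,\theta')\le C\|\theta-\theta'\|^2.\tag{G1}
$$

Second, let $Q=\log(\varphi_\theta/\varphi_{\theta'})(X)$ with $X\sim\varphi_{\theta_0}$. Then $\mathbb EQ=\mathrm{KL}(\theta_0,\theta')-\mathrm{KL}(\theta_0,\theta)$ and

$$
\operatorname{Var}Q=\tfrac12\|\Sigma_0^{1/2}(\Omega-\Omega')\Sigma_0^{1/2}\|_F^2+\|\Sigma_0^{1/2}\{\Omega(\mu-\mu')+(\Omega-\Omega')(\mu'-\mu_0)\}\|_2^2 .
$$

With $r=1+\|\theta'-\theta_0\|$, it follows that

$$
cr^{-2}\|\theta-\theta'\|^2\le\operatorname{Var}Q\le Cr^2\|\theta-\theta'\|^2,\qquad |\mathbb EQ|\le Cr^2\|\theta-\theta'\|\ \text{ if }\|\theta-\theta'\|\le1.\tag{G2}
$$

# A Proofs of the Main Results

Except in Section A.2, take $q=p^{-2}$ and work on the event of Lemma 3.3. Write

$$
T(\Theta)=\mathbb P_n\log(f_\Theta/f^*)-C_1\Gamma(\Theta),\qquad \mathcal P_E(\Theta)=\sum_{(u,v)\in E}N(\omega_{\cdot uv}).
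$$

We have $\delta^2\le3\log n/n$ and $\|a\|_1\le KN(a)$. So for $\lambda\ge\lambda_0$, the quantity $C_1\Gamma(\Theta)$ is at most $2C_1\rho^2$ plus the penalty on the entries outside $E$. Suppose that $\Theta'$ has no edges outside $E$, pays no mean penalty, and satisfies $F(\hat\Theta)\ge F(\Theta')$. Then

$$
T(\hat\Theta)\ge\mathbb P_n\log(f_{\Theta'}/f^*)+\lambda\{\mathcal P_E(\hat\Theta)-\mathcal P_E(\Theta')\}-2C_1\rho^2.\tag{A.1}
$$

## A.1 Proof of Theorem 3.5

Constants in this proof do not depend on $R$. The assumptions give $\rho\le C$ and $\sqrt s\ge\lambda s\ge C_2R^2$.

**Step I: one component is near $\theta^\circ$.** We have $\log(f^*/\varphi_{\theta^\circ})\le\sum_k|\log(\varphi_{\theta_k^*}/\varphi_{\theta^\circ})|$. Under cluster $l$, write each log ratio as a difference of two log ratios with denominator $\varphi_{\theta_l^*}$. Then (G1) and (G2) show that the sum has second moment at most $CR^4$. By Chebyshev's inequality, $\mathbb P_n\log(\varphi_{\theta^\circ}/f^*)\ge-CR^2$ with probability at least $1-C/n$.

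Relabel so that $\hat\theta_1$ is the component nearest to $\theta^\circ$, at distance $D_0$. Put $W=\mathcal P_E(\hat\Theta)-\|\Omega^\circ\|_1$. Inequality (A.1) with $\Theta'=\Theta^\circ$, together with (3.3), gives

$$
\lambda W-CR^2\le T(\hat\Theta)\le C-c(D_0-R)_+^2 .
$$

Since $N(a)\ge|a_1|$, we also have $\lambda W\ge-\lambda\sqrt{2s}D_0\ge-\sqrt2D_0$. Therefore

$$
D_0\le CR,\qquad \lambda W\le CR^2,\qquad T(\hat\Theta)\ge-CR^2.\tag{A.2}
$$

**Step II: all other components are far away.** Let $\eta=\omega_0/10$, and suppose that $\|\hat\theta_k-\theta^\circ\|\le\eta\sqrt s$ for some $k\ne1$. Since $N(a)\ge(a_1^2+a_k^2)^{1/2}$, for large $C_2$ we get

$$
W\ge(\sqrt2-1)\|\Omega^\circ\|_1-\sqrt{2s}\,(D_0+\eta\sqrt s)\ge\omega_0s/5 .
$$

For large $C_2$, this contradicts (A.2). As $R\le\eta\sqrt s/2$, it follows that $\|\hat\theta_k-\theta_l^*\|\ge\eta\sqrt s/2$ for all $k\ne1$ and all $l$.

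**Step III: far components receive little weight.** Let $\zeta=\min\{1,c_1\eta^2/2\}$ and

$$
g=\hat\pi_1\varphi_{\hat\theta_1}+e^{\zeta s}\sum_{k\ne1}\hat\pi_k\varphi_{\hat\theta_k}.
$$

By Step II, every term of the inner sum in (3.4) is at most $\sqrt2$. Thus $\mathbb P_n\log(g/f^*)\le C+C_1\Gamma(\hat\Theta)$. Concavity of the logarithm gives

$$
\log(g/f_{\hat\Theta})=\log\{L_1+e^{\zeta s}(1-L_1)\}\ge\zeta s(1-L_1).
$$

Hence $\zeta s\,\mathbb P_n(1-L_1)\le C-T(\hat\Theta)\le CR^2$. Optimality of the weights over the simplex gives $\hat\pi_1=\mathbb P_nL_1$. Markov's inequality bounds the number of observations with $L_1(x_i)\le1/2$. ∎

## A.2 Proof of Theorem 3.6

(a) Put $\tau=\log(ep/s)\le p/s$. Since $p\le n\le c_2sp$, we have $s\ge1/c_2$. By taking $c_2$ small and using (3.1), we may assume that $s$ and $n/p$ exceed any given constant.

**Step I: many entries of $S$ are noisy.** The observations have bounded sub-Gaussian norm, and $\beta_2^{-1}I\preceq\mathbb ES\preceq CI$. For such vectors and large $n/p$, we have $\|S-\mathbb ES\|_2\le(2\beta_2)^{-1}$ with probability at least $1-2e^{-cn}$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

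Let $A=\{1,\dots,\lfloor p/2\rfloor\}$, and let $B$ be its complement. Condition on the labels and on the coordinates in $A$. Each $x_{i,B}$ is then Gaussian with covariance at least $\beta_2^{-1}I$. So the block $S_{AB}$ is Gaussian with covariance at least $(n\beta_2)^{-1}S_{AA}\otimes I$.

Put $\sigma^2=1/(2\beta_2^2)$. When $S_{AA}\succeq(2\beta_2)^{-1}I$, the block is distributed as a matrix of independent $\mathcal N(0,\sigma^2/n)$ entries plus an independent matrix. A shift can only increase the two-sided tail of a centered normal variable, and

$$
\mathbb P(|\mathcal N(0,1)|\ge\sqrt\tau)\ge e^{-\tau}/2=s/(2ep).
$$

Since $|A||B|\ge p^2/5$, a binomial Chernoff bound gives, for any fixed matrix $M$,

$$
\#\big\{(u,v)\in A\times B:\ |S_{uv}-M_{uv}|\ge\sigma\sqrt{\tau/n}\big\}\ge ps/60,\qquad\|S\|_2\le C,\tag{A.3}
$$

with probability at least $1-Ce^{-cn}-e^{-cps}\ge1-C/n$. Take $M=\Sigma^\circ$. This event does not involve the penalty.

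**Step II: an accurate maximizer requires a small penalty.** Suppose that a global maximizer has $d(\hat\Theta,\Theta^*)<\epsilon_0$. Then Lemma 2.1 applies. Also $\|\hat\theta_k-\theta^\circ\|\le R+1$ and $\|r_k\|_2\le\|S\|_2^{1/2}+\|\hat\mu_k\|_2\le C$. Inequality (2.2) gives

$$
0\ge\lambda(\kappa\omega_0s-C\sqrt s)-C .
$$

Thus $\lambda\le C/s\le C\sqrt{c_2\tau/n}$. For small $c_2$, this implies $2K\lambda\le\tfrac12\sigma\sqrt{\tau/n}$.

**Step III: contradiction.** The right side of (2.3) is within Frobenius distance $C$ of $\Sigma^\circ$. By (A.3) and Step II,

$$
C\ge\sum_{u,v}\big(|S_{uv}-\Sigma^\circ_{uv}|-2K\lambda\big)_+^2\ge\frac{ps\,\sigma^2\tau}{240\,n}\ge\frac{\sigma^2}{240\,c_2}.
$$

This is false for small $c_2$.

(b) Apply Lemma 3.3 with $q=(s/p)^2$, so that $\lambda=C_1K\delta$. Then $C_1\Gamma(\hat\Theta)$ is at most $C_1K(p\log n+s^2)/n$ plus the penalty at $\hat\Theta$. The penalty at $\Theta^*$ is at most $2sK\beta_2\lambda$. So (3.2) and $F(\hat\Theta)\ge F(\Theta^*)$ give

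$$
h^2(f_{\hat\Theta},f^*)\le C\{s\delta+(p\log n+s^2)/n\}.
$$

If $s\delta\le1$, then $s^2/n\le s\delta$. Otherwise the claim follows from $h^2\le2$. Lemma 3.2 gives the statement about $d$. ∎

## A.3 Proofs of Propositions 3.7 and 3.8

For Proposition 3.7, maximize $F$ over the compact set $\{\Theta\in\Xi:d(\Theta,\Theta^*)\le1\}$. Write $d$ and $h$ for the two errors of the maximizer. We have $|\mathcal P_E(\hat\Theta)-\mathcal P_E(\Theta^*)|\le\sqrt{2s}\,d$. Lemma 3.2, (3.2) and (A.1) with $\Theta'=\Theta^*$ give

$$
cd^2\le h^2\le C\rho d+C\rho^2.
$$

Thus $d\le C\rho<1$, and the point is a local maximizer over $\Xi$. ∎

For Proposition 3.8, the proof of (A.3) applies with $s$ replaced by $p$, $\tau=1$ and $M=0$. Suppose that a maximizer has $d<\epsilon$ for a small constant $\epsilon\le1/4$, and relabel it to match the truth. Stationarity in the weights gives

$$
4\ge\frac{\mathbb P_nL_1}{\hat\pi_1}-\frac{\mathbb P_nL_2}{\hat\pi_2}=\gamma\lambda\big(\hat\pi_1^{\gamma-1}\|\hat\Omega_1\|_1-\hat\pi_2^{\gamma-1}\|\hat\Omega_2\|_1\big)\ge\gamma\lambda\{2\omega_0(p-1)-5p\epsilon\}.
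$$

Hence $\lambda\le C/p$.

Stationarity in the precision matrices gives (2.3), with $\hat\pi_k^\gamma Z_k$ in place of $Z_k$ on the left and $\mathbb P_nL_k$ in place of $\hat\pi_k$ on the right. By the Markov property, each $(\Sigma_k^*)_{AB}$ has rank at most one. So the $A\times B$ block of the right side has Frobenius norm at most $C$. As in Step III above, we obtain $p^2/n\le C$, which is a contradiction for small $c$. ∎

## A.4 Proof of Theorem 3.9

Let $\hat\theta_{k(l)}$ be the fitted component nearest to $\theta_l^*$. The map $l\mapsto k(l)$ need not be injective. For every pair $(u,v)$,

$$
\max_l|\omega^*_{luv}|-\max_k|\hat\omega_{kuv}|\le\Big\{\sum_l(\omega^*_{luv}-\hat\omega_{k(l)uv})^2\Big\}^{1/2}.
$$

This is the step that requires the maximum norm. Write $D=D(\hat\Theta)$ and $h=h(f_{\hat\Theta},f^*)$. Summing over $E$ gives $\mathcal P_E(\Theta^*)-\mathcal P_E(\hat\Theta)\le\sqrt{2s}\,D$. By (A.1), $T(\hat\Theta)\ge-C\rho D-C\rho^2$. So (3.3) and (3.2) yield

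$$
c_1\pi_0D^2\le\log(2K/\pi_0)+C\rho D+C\rho^2,\qquad h^2\le C\rho D+C\rho^2,\tag{A.4}
$$

with constants depending only on $\beta_0,\beta_1,\beta_2$.

If $\rho^2>\pi_0$, part (a) follows from $h^2\le2$. Otherwise the first inequality gives $D\le C\sqrt{\log(2K/\pi_0)/\pi_0}$, and the second proves (a).

For small $\rho$, part (a) and Lemma 3.2 give $D\le d(\hat\Theta,\Theta^*)\le Ch$. The second inequality in (A.4) becomes $h^2\le C\rho h+C\rho^2$. Hence $d(\hat\Theta,\Theta^*)\le Ch\le C\rho$. ∎

# B Proofs of Key Lemmas

## B.1 Proof of Lemma 2.1

Stationarity gives $\mathbb P_nL_k=\hat\pi_k$ and

$$
\mathbb P_n[L_k(x)(x-\hat\mu_k)(x-\hat\mu_k)^\top]=\hat\pi_k\hat\Sigma_k-2\lambda Z_k.\tag{B.1}
$$

Here each $Z_k$ is symmetric with zero diagonal, and $Z_{\cdot uv}\in\partial N(\hat\omega_{\cdot uv})$. In particular $|Z_{kuv}|\le1$. Summing (B.1) over $k$ and using $\sum_kL_k=1$ proves (2.3).

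Pointwise,

$$
\log f_{\hat\Theta}=\sum_kL_k\log\varphi_{\hat\theta_k}-\sum_kL_k\log(L_k/\hat\pi_k)\le\sum_kL_k\log\varphi_{\hat\theta_k}.
$$

Expanding the Gaussian log ratio around $\hat\mu_k$ and using (B.1), we find

$$
\mathbb P_n\big[L_k\log(\varphi_{\hat\theta_k}/\varphi_{\theta^\circ})\big]=\hat\pi_k\mathrm{KL}(\hat\theta_k,\theta^\circ)+r_k^\top\Omega^\circ\hat\mu_k+\lambda\langle Z_k,\hat\Omega_k-\Omega^\circ\rangle .
$$

The sum $\lambda\sum_k\langle Z_k,\hat\Omega_k\rangle$ equals the precision penalty at $\hat\Theta$, so the two cancel in $F(\hat\Theta)$. The mean penalty is nonnegative, and $F(\Theta^\circ)=\mathbb P_n\log\varphi_{\theta^\circ}-\lambda\|\Omega^\circ\|_1$. Therefore

$$
F(\Theta^\circ)-F(\hat\Theta)\ge\lambda\Big\{\sum_k\langle Z_k,\Omega^\circ\rangle-\|\Omega^\circ\|_1\Big\}-\sum_k\big\{\hat\pi_k\mathrm{KL}(\hat\theta_k,\theta^\circ)+r_k^\top\Omega^\circ\hat\mu_k\big\}.
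$$

For $z\in\partial N(a)$ and any $b$,

$$
\langle z,b\rangle\ge N(a)-N(a-b)\ge N(b)-2\|a-b\|_1.
$$

Take $a=\hat\omega_{\cdot uv}$ and $b=\omega^\circ_{uv}\mathbf 1$, sum over $E$, and apply the Cauchy–Schwarz inequality. This gives (2.2). ∎

## B.2 Proof of Lemma 3.2

Since $\|f-g\|_{L^1}\le2h(f,g)$, it suffices to prove the bound for the $L^1$ distance. We restrict the densities to random ellipses, using the rotation familiar from the Maurey–Pisier argument (Pisier, 1986).

**Preliminaries.** Fix a true component $\theta_0$. For independent $Y,Y'\sim\mathcal N(0,\Sigma_0)$, let

$$
X_\alpha=\mu_0+Y\cos\alpha+Y'\sin\alpha,\qquad \ell_\theta(\alpha)=\log(\varphi_\theta/\varphi_{\theta_0})(X_\alpha).
$$

Each $X_\alpha$ has density $\varphi_{\theta_0}$. Each $\ell_\theta$ is a random element of the five-dimensional space $\mathcal V$ of trigonometric polynomials of degree at most two. With the uniform probability measure on the circle,

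$$
\|f_\Theta-f^*\|_{L^1}=\mathbb E\Big\|\sum_l\big(\pi_le^{\ell_{\theta_l}}-\pi_l^*e^{\ell_{\theta_l^*}}\big)\Big\|_{L^1(d\alpha)}.\tag{B.2}
$$

We need three observations.

(i) If $r=\|\theta-\theta_0\|$ stays bounded, then $\ell_\theta$ is tight in $\mathcal V$. If $r\to\infty$, then $\sup_\alpha\ell_\theta\le-cr^2$ with probability tending to one. Both statements follow from (G1), (G2) and the equivalence of norms on $\mathcal V$.

(ii) Let $Q$ be a quadratic polynomial with quadratic part $G$, and let $\bar Q$ be the average of $Q(X_\alpha)$ over $\alpha$. Up to a constant, $\bar Q=(Y^\top GY+Y'^\top GY')/2$. Hence

$$
\mathbb E\|Q(X_\cdot)-\bar Q\|_{L^2(d\alpha)}^2=\operatorname{Var}Q(X_0)-\operatorname{Var}\bar Q\ge\tfrac12\operatorname{Var}Q(X_0).
$$

Carbery and Wright (2001) show that a nonzero polynomial $P$ of degree at most four in Gaussian variables satisfies $\mathbb P(|P|\le t\,\mathbb E|P|)\le Ct^{1/4}$, with an absolute constant. Apply this to the squared norm above, and use (G2). If $\theta,\theta'$ stay at bounded distance from $\theta_0$ and at distance bounded below from each other, then every weak limit of $\ell_\theta-\ell_{\theta'}$ is almost surely nonconstant.

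(iii) Suppose $\ell_1,\dots,\ell_J\in\mathcal V$ have nonconstant pairwise differences. Then the functions $e^{\ell_j}$ are linearly independent over the rational functions of $z=e^{i\alpha}$. Indeed, take a shortest relation, divide it by its first term, and differentiate. This gives a shorter relation, so all its terms vanish. Hence some $e^{\ell_j-\ell_{j'}}$ with $j\ne j'$ is rational. But that function has an essential singularity at $0$ or $\infty$.

Now suppose the lemma fails. Then there is a sequence of triples $(p,\Theta^*,\Theta)$ along which $\|f_\Theta-f^*\|_{L^1}/\min\{1,d\}\to0$, where $d=d(\Theta,\Theta^*)>0$. We pass to subsequences freely. We may assume that all weights converge, and that all distances among the $2K$ components converge in $[0,\infty]$.

**Step I: $d\to0$.** Group together components whose distance tends to zero. By Condition 3.1, the true components lie in $K$ different groups.

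Take $\theta_0=\theta_k^*$. By (i), components at diverging distance from $\theta_0$ contribute $o_P(1)$ to the sum in (B.2), and the remaining functions $\ell_\theta$ have a joint weak limit. Members of one group have the same limit, by (G2). Limits from different groups have nonconstant differences, by (ii).

The limiting sum vanishes almost surely. By (iii), the fitted components in the group of $\theta_k^*$ have total weight $\pi_k^*+o(1)$. This holds for every $k$, and there are only $K$ fitted components. Thus each of these groups contains exactly one of them. After relabeling, $\|\theta_k-\theta_k^*\|\to0$ and $\pi_k-\pi_k^*\to0$ for every $k$.

**Step II: linearization.** Let $\epsilon=\max_l(|\pi_l-\pi_l^*|+\|\theta_l-\theta_l^*\|)$, and suppose the maximum is attained at $k$. Then $\epsilon\to0$ and $d\le K\epsilon$. Take $\theta_0=\theta_k^*$, and put $Q_l=\ell_{\theta_l}-\ell_{\theta_l^*}$. Divide the $l$th summand in (B.2) by $\epsilon$.

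If $r=\|\theta_l^*-\theta_0\|\to\infty$, the result is bounded in absolute value by

$$
\max\{e^{\ell_{\theta_l}},e^{\ell_{\theta_l^*}}\}\,(1+|Q_l|/\epsilon).
$$

By (i) and (G2), this is $O_P(r^2e^{-cr^2})$ uniformly in $\alpha$.

If $r$ stays bounded, then $Q_l/\epsilon$ is tight by (G2). The result is then $P_le^{\ell_{\theta_l^*}}+o_P(1)$, where

$$
P_l=(\pi_l-\pi_l^*+\pi_l^*Q_l)/\epsilon
$$

is tight in $\mathcal V$.

Since $\mathbb EQ_k(\alpha)=O(\epsilon^2)$, (G2) gives $\mathbb E\|P_k\|_{L^2(d\alpha)}^2\ge c$. By the Carbery–Wright inequality, the weak limit of $P_k$ is almost surely nonzero. However, (B.2) divided by $\epsilon$ tends to zero. The joint weak limit is therefore a nontrivial relation of the kind excluded by (ii) and (iii). ∎

## B.3 Proof of Lemma 3.3

Constants in this proof depend only on $\beta_0,\beta_1,\beta_2$. By (3.1), $n$ is large and $K\le1/\pi_0\le n$. Gaussian and binomial tail bounds show that, with probability at least $1-2/n$,

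$$
\max_i\|x_i\|_2\le n,\qquad\min_ln_l\ge n\pi_0/2 .
$$

We work on this event in Steps II and III.

**Step I: a countable family.** Consider the functions $\tilde g=\sum_k\tilde w_k\varphi_{\tilde\theta_k}$ whose weights are positive multiples of $1/n$ and whose parameters have all entries in $\delta\mathbb Z$. Give each the product $\Pi(\tilde g)$ of the following masses:

- $1/(2j^2)$ for a weight equal to $j/n$;
- $1/\{5(1+j^2)\}$ for a mean or diagonal entry equal to $j\delta$;
- $e^{-q}$ for a zero entry above the diagonal, and $q/(8j^2)$ for such an entry equal to $j\delta\ne0$.

The total mass is at most one. Suppose that the $x_i$ are independent with densities $p_i$. The product $\prod_i\sqrt{\tilde g/p_i}\,(x_i)$ has expectation $\prod_i\int\sqrt{\tilde gp_i}$. By Markov's inequality and a union bound, with probability at least $1-1/n$, every $\tilde g$ satisfies

$$
\frac1n\sum_i\log\frac{\tilde g(x_i)}{p_i(x_i)}\le\frac2n\sum_i\log\int\sqrt{\tilde gp_i}+\frac2n\log\frac n{\Pi(\tilde g)}.\tag{B.3}
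$$

We use this twice. First we take $p_i=f^*$. Then we condition on the labels and take $p_i$ to be the density of the cluster of $x_i$.

**Step II: rounding.** Fix the data and $g=\sum_kw_k\varphi_{\theta_k}$. Put $\tilde w_k=(\lfloor nw_k\rfloor+1)/n$. Round each free entry of each $\theta_k$, independently and without bias, to an adjacent point of $\delta\mathbb Z$. Write $\tilde\theta_k-\theta_k=(e_k,H_k)$ and $V=\sum_k\|\tilde\theta_k-\theta_k\|^2$.

Consider an off-diagonal entry $\omega$ that is rounded to $j\delta$. Its rounding variance is at most $\min\{\delta|\omega|,\delta^2\}$, and $\mathbb E|j|=|\omega|/\delta$. Its contribution to $\log(1/\Pi)$ is at most $q+C\min\{|j|\log(e/q),\log n\}$. The weight, mean and diagonal of one component contribute at most $Cp\log n$. Since $n\delta^2=\log(e/q)\le3\log n$,

$$
\mathbb E\Big[V+\frac1n\log\frac n{\Pi(\tilde g)}\Big]\le C\Gamma(\Theta).\tag{B.4}
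$$

Let $\mathcal G$ be the event that $\max_k\|H_k\|_2\le\beta_1/2$. On $\mathcal G$ the rounded precision matrices have eigenvalues in $[\beta_1/2,2\beta_2]$. Hoeffding's inequality on a $1/4$-net of the sphere, together with (3.1), gives

$$
\mathbb P(\mathcal G^c)\le2K\,9^p\exp\{-\beta_1^2/(16\delta^2)\}\le n^{-4}.
$$

On $\mathcal G$, a second-order expansion of $\log\det$ gives, with $y=x-\mu_k$,

$$
\log\frac{\varphi_{\tilde\theta_k}(x)}{\varphi_{\theta_k}(x)}\ge U_k(x)-CV,\qquad U_k(x)=\tfrac12\langle\Sigma_k-yy^\top,H_k\rangle+e_k^\top(\Omega_k+H_k)y .
$$

Apply Jensen's inequality with the weights $w_k\varphi_{\theta_k}/g$, and use $\tilde w_k\ge w_k$. This yields

$$
\mathbb P_n\log(\tilde g/g)\ge U-CV,\qquad U=\sum_k\mathbb P_n\big[U_k\,w_k\varphi_{\theta_k}/g\big].
$$

The variable $U$ has mean zero under the rounding, and $|U|\le Cn^3$. Let $\tilde{\mathbb E}$ denote expectation over the rounding conditional on $\mathcal G$. Then $|\tilde{\mathbb E}U|\le C/n$, and (B.4) holds for $\tilde{\mathbb E}$ with a doubled constant. Averaging (B.3) gives

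$$
\frac1n\sum_i\log\frac{g(x_i)}{p_i(x_i)}\le\tilde{\mathbb E}\,\frac2n\sum_i\log\int\sqrt{\tilde gp_i}+C\Gamma(\Theta),\qquad\tilde{\mathbb E}V\le C\Gamma(\Theta).\tag{B.5}
$$

**Step III: conclusion.** Take $w=\pi$ and $p_i=f^*$. The function $h^2$ is subadditive over sums, so (G1) gives $h^2(\tilde g,f_\Theta)\le2K/n+CV$. Consequently

$$
2\log\int\sqrt{\tilde gf^*}\le\int\tilde g-1-h^2(\tilde g,f^*)\le-\tfrac12h^2(f_\Theta,f^*)+3K/n+CV .
$$

Together with (B.5), this proves (3.2).

Now take the cluster densities as the $p_i$. They satisfy $f^*\ge\pi_0p_i$. We have $\|\tilde\theta_k-\theta_l^*\|^2\ge\frac12\|\theta_k-\theta_l^*\|^2-V$, so (G1) gives

$$
\int\sqrt{\tilde g\varphi_{\theta_l^*}}\le e^{CV}\sum_k\sqrt{w_k+1/n}\;e^{-c_1\|\theta_k-\theta_l^*\|^2}.
$$

Together with (B.5), this proves (3.4). Finally, set $w=\pi$ in (3.4), and use $\sum_k\sqrt{\pi_k+1/n}\le\sqrt{2K}$ and $n_l\ge n\pi_0/2$. This gives (3.3). ∎
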